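\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\PK}{\mathcal P_K}
\newcommand{\Lag}{\mathcal L_\rho}
\newcommand{\nF}[1]{\|#1\|_{\rm F}}

\begin{document}

\begin{frontmatter}
\title{A Short Convergence Proof for ADMM in Regularized Projection Matrix Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of a theorem of Zhai, Xu, Wu and Li: every limit
point of the Alternating Direction Method of Multipliers (ADMM) for regularized
projection matrix approximation satisfies the KKT condition. Earlier proofs
measure how much the auxiliary update lowers the augmented Lagrangian and how
much the multiplier update raises it. We compute neither quantity. By the
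triangle inequality, the auxiliary update at least halves the distance between
the two primal variables, and the textbook argument for the proximal gradient
method then applies. The proof is self-contained. It needs neither convexity nor
non-negativity of the penalty, and it needs no eigenvalue gap.
\end{abstract}
\end{frontmatter}

\section{Introduction}

In community detection, one is given a symmetric affinity matrix
$A\in\mathbb R^{n\times n}$ and looks for $K$ clusters among the $n$ underlying
objects. Spectral clustering reads the clusters from the matrix nearest to $A$
in the set $\PK$ of rank-$K$ orthogonal projections. To favor projections with
bounded, non-negative or sparse entries, Zhai, Xu, Wu and Li~\cite{RPMA} add an
entry-wise penalty and solve
\begin{equation}\label{model}
\min_{X\in\PK} F(X):=\nF{A-X}^2+\lambda\sum_{i,j}g(X_{ij}).
\end{equation}
Here $\lambda>0$, and $g$ belongs to the class $\mathcal G$ of non-negative,
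convex, differentiable functions that satisfy, for a constant $\ell>0$,
\begin{equation}\label{lip}
|g'(x)-g'(y)|\le \ell\,|x-y|\qquad\text{for all }x,y\in\mathbb R .
\end{equation}
Their ADMM keeps the constraint on $X$ and moves the penalty to an auxiliary
variable $Y$. Their main theorem~\cite[Theorem~1]{RPMA} states that, for the
penalty parameter $\rho=3\lambda\ell$ and under an eigenvalue gap, the limit
points of the method satisfy the KKT condition of~\eqref{model}. We derive this
theorem from two observations.

{\it Halving the distance:} The $Y$-update leaves $Y$ at most half as far from
the current $X$ as it was before.

{\it Descent up to an error:} The $X$-update is a proximal gradient step taken
from $Y$ instead of from $X$. It lowers $F$ up to an error proportional to
$\nF{X-Y}^2$. Because of the halving, the gain from the preceding step pays for
this error.

The contribution of this paper is the resulting proof. First, it removes the
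descent lemma for the augmented Lagrangian, which is the main computation in
earlier proofs. Second, it needs no separate lower bound for the augmented
Lagrangian. Third, it uses no property of $g$ other than~\eqref{lip}, and it
treats limit points with and without an eigenvalue gap together.

\subsection{Related works}

Earlier analyses follow two main approaches. The first proves that the augmented
Lagrangian decreases and stays bounded below. It was developed for nonconvex
ADMM in~\cite{LiPong,Hong,WYZ}. It was applied to projection matrices by Lu,
Feng, Lin and Yan~\cite{Lu} and by Zhai, Chen and Sun~\cite{BPMA}, and to the
Stiefel manifold in~\cite{NEPv}. The proof outlined in the main text
of~\cite{RPMA} is of this kind. The second approach, due to Themelis and
Patrinos~\cite{TP}, rewrites ADMM as Douglas--Rachford splitting and proves
descent of an envelope function. Both \cite{Lu} and \cite{TP} allow nonconvex
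smooth penalties, so we do not claim the weaker hypotheses as new. A later
study of the model~\eqref{model} uses Riemannian gradient
methods~\cite{LiangZhai}.

Several of our ingredients are known. The identity~\eqref{multiplier} and the
Lipschitz bound on the multiplier that follows from it are standard in the first
approach. That one half of the iteration is a proximal gradient step was
observed for Douglas--Rachford splitting by Patrinos, Stella and
Bemporad~\cite{PSB}. It is the starting point of~\cite{TP}, which is closest to
our argument and contains the left inequality in~\eqref{sandwich}. Tolerating an
error that is a fixed fraction of the step is the relative error idea of Solodov
and Svaiter~\cite{SS}. Telescoping the objective plus a squared distance is
familiar from inertial methods~\cite{iPiano}. What we add is that the $Y$-update
meets such an error bound automatically, and that this can replace the usual
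descent computation. We have not seen this shortcut elsewhere.

\section{Constraints and Penalties}

The set $\PK$ is compact, and $\nF{X}^2=K$ for every $X\in\PK$. From now on, $g$
is any differentiable function that satisfies~\eqref{lip}. Put
\[
h(X)=\lambda\sum_{i,j}g(X_{ij}),\qquad L=\lambda\ell .
\]
The gradient $\nabla h(X)=\lambda g'(X)$, with $g'$ applied entry-wise, is
$L$-Lipschitz in the Frobenius norm. Integrating it along the segment from $Y$
to $Z$ gives Taylor's bound
\begin{equation}\label{taylor}
\big|h(Z)-h(Y)-\langle\nabla h(Y),Z-Y\rangle\big|\le\frac L2\nF{Z-Y}^2 .
\end{equation}

\section{First-order optimal condition}

With $X=UU^T$ and $U\in\mathbb R^{n\times K}$, the KKT condition
of~\eqref{model} asks for a diagonal matrix $\Lambda_d$ such that
\begin{equation}\label{kkt}
(2A-\lambda g'(X))\,U=U\Lambda_d,\qquad U^TU=I_K .
\end{equation}
We will verify it through the following criterion.

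\begin{proposition}\label{fan}
Let $X\in\PK$, $\rho\in\mathbb R$ and $W=2A+\rho X-\lambda g'(X)$. Suppose that
$X$ maximizes $\langle W,\cdot\rangle$ over $\PK$. Then $X=UU^T$ and \eqref{kkt}
holds, where the columns of $U$ are orthonormal eigenvectors for the $K$ largest
eigenvalues of $W$. If the $K$-th and $(K+1)$-th eigenvalues of $W$ differ, this
is true for every choice of such eigenvectors.
\end{proposition}

This is the equality case of Ky Fan's maximum principle~\cite{Fan}. Its standard
proof is recalled in the Appendix.

\section{Algorithm}

\subsection{Alternating Method}

The method of~\cite{RPMA} is built on the augmented Lagrangian
\[
\Lag(X,Y,\Lambda)=\nF{A-X}^2+h(Y)+\langle\Lambda,X-Y\rangle+\frac\rho2\nF{X-Y}^2 .
\]
From an arbitrary triple $(X_0,Y_0,\Lambda_0)$, it computes
\begin{align}
X_{k+1}&\in\argmin_{X\in\PK}\Lag(X,Y_k,\Lambda_k),\label{X}\\
Y_{k+1}&\in\argmin_{Y}\Lag(X_{k+1},Y,\Lambda_k),\label{Y}\\
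\Lambda_{k+1}&=\Lambda_k+\rho\,(X_{k+1}-Y_{k+1}).\label{Lam}
\end{align}
We fix $\rho=3\lambda\ell=3L$, as in~\cite{RPMA}. Both minima are attained, since
$\PK$ is compact and the objective in~\eqref{Y} is coercive by~\eqref{taylor}.
Ties may be broken arbitrarily.

Two facts can be read off the updates. Since $\nF{X}$ is constant on $\PK$,
update~\eqref{X} says that
\begin{equation}\label{W}
\langle W_k,X_{k+1}\rangle\ge\langle W_k,Z\rangle\quad\text{for all }Z\in\PK,
\qquad\text{where } W_k=2A+\rho Y_k-\Lambda_k .
\end{equation}
Setting the gradient in~\eqref{Y} to zero gives
$\nabla h(Y_{k+1})=\Lambda_k+\rho(X_{k+1}-Y_{k+1})$. By~\eqref{Lam}, this means
\begin{equation}\label{multiplier}
\Lambda_k=\nabla h(Y_k)\qquad\text{for all }k\ge1 .
\end{equation}

\subsection{Convergence for ADMM}

The argument follows the distance between the two primal variables. Just before
and just after an $X$-update, this distance is
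\[
r_k=\nF{X_k-Y_k}\qquad\text{and}\qquad d_k=\nF{X_{k+1}-Y_k}.
\]
We state one lemma for each primal update and then the theorem. All proofs are
in the Appendix. The first lemma is the halving property.

\begin{lemma}\label{halving}
For all $k\ge1$, we have $r_{k+1}\le d_k/2$.
\end{lemma}

The second lemma compares $X_{k+1}$ with the competitor $X_k$ in~\eqref{X}. When
$r_k=0$, it is the usual descent inequality for the proximal gradient method.

\begin{lemma}\label{descent}
For all $k\ge1$, we have $F(X_{k+1})+Ld_k^2\le F(X_k)+2Lr_k^2$.
\end{lemma}

Thus step $k$ gains $Ld_k^2$ and passes to the next step an error
$2Lr_{k+1}^2$, which is at most half as large. Summing over $k$ shows that both
distances tend to zero, and the theorem follows. By a limit point we mean the
limit of any convergent subsequence.

\begin{theorem}\label{main}
Let $g$ satisfy~\eqref{lip} and let $\rho=3\lambda\ell$. Then the sequence
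$(X_k,Y_k,\Lambda_k)$ is bounded. Every limit point $(X^*,Y^*,\Lambda^*)$
satisfies $X^*=Y^*=U^*{U^*}^T$ and
\[
(2A-\lambda g'(X^*))\,U^*=U^*\Lambda_d,\qquad {U^*}^TU^*=I_K,
\]
where $\Lambda_d$ is diagonal and the columns of $U^*$ are eigenvectors for the
$K$ largest eigenvalues of $W^*=2A+\rho Y^*-\Lambda^*$. If the $K$-th and
$(K+1)$-th eigenvalues of $W^*$ differ, this is true for every orthonormal
choice of such eigenvectors.
\end{theorem}

Theorem~1 of~\cite{RPMA} is the case in which $g\in\mathcal G$ and the two
eigenvalues differ.

\section{Comparison with Earlier Proofs}

The shortest earlier proof known to us is the augmented Lagrangian argument.
Reduced to the present setting, with $g$ convex, it needs five estimates before
the passage to the limit:
\begin{itemize}
\item[(a)] $\nF{\Lambda_{k+1}-\Lambda_k}\le L\nF{Y_{k+1}-Y_k}$.
\item[(b)] The $X$-update does not increase $\Lag$.
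\item[(c)] The $Y$-subproblem is strongly convex, so the $Y$-update lowers
$\Lag$ by at least $\frac\rho2\nF{Y_{k+1}-Y_k}^2$.
\item[(d)] The multiplier update raises $\Lag$ by
$\frac1\rho\nF{\Lambda_{k+1}-\Lambda_k}^2$.
\item[(e)] Although $\Lag$ is unbounded below, it is bounded below along the
iterates, by Taylor's bound.
\end{itemize}
Estimates (a)--(d) give the decrease $\frac{7L}{6}\nF{Y_{k+1}-Y_k}^2$ stated
in~\cite[Lemma~2]{RPMA}. The envelope proof~\cite[Theorem~4.1]{TP} obtains the
terms in (c) and (d) within one longer computation, and then has to be
translated from Douglas--Rachford splitting to ADMM.

Our proof keeps (a), (b) and Taylor's bound. It replaces (c) and (d) by one
triangle inequality, and the only lower bound it needs is that of $F$ on the
compact set $\PK$. In particular, it never compares values of $\Lag$ at two
different pairs $(Y,\Lambda)$. It therefore applies unchanged to any rule for
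choosing $Y_{k+1}$ that satisfies Lemma~\ref{halving}, with $\Lambda_{k+1}$
defined by~\eqref{multiplier}. The rule $Y_{k+1}=X_{k+1}$ is the proximal
gradient method, so ADMM costs just the one-line proof of Lemma~\ref{halving} in
addition to an argument that covers that method.

\section{Conclusion}

We proved that the limit points of ADMM for regularized projection matrix
approximation satisfy the KKT condition, by treating the method as a proximal
gradient method with a small relative error.

The argument has two limitations. First, it does not give the best range of
penalty parameters. For general $\rho$, the same steps work when
$(\rho-L)^3>L^2(\rho+L)$, and hence for all $\rho\ge2.53L$. This includes the
value $3L$ of~\cite{RPMA}, whereas the analysis in~\cite{TP} reaches $\rho>2L$,
and $\rho>L$ for convex penalties. Second, like the original theorem,
Theorem~\ref{main} describes limit points. It asserts neither convergence of the
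whole sequence nor global optimality.

\appendix
\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{fan}]
The matrix $W$ is symmetric. Let $u_1,\dots,u_n$ be an orthonormal eigenbasis,
with eigenvalues $w_1\ge\dots\ge w_n$. For $Z\in\PK$, the numbers
$u_i^TZu_i=\|Zu_i\|_2^2$ lie in $[0,1]$ and sum to $K$. Hence
\[
\langle W,Z\rangle=Kw_K+\sum_{i=1}^n(w_i-w_K)\|Zu_i\|_2^2\le w_1+\dots+w_K .
\]
Equality holds exactly when $Zu_i=u_i$ for $w_i>w_K$ and $Zu_i=0$ for $w_i<w_K$.
It holds for $Z=\sum_{i\le K}u_iu_i^T$, and so it holds for the maximizer $X$.
The range of $X$ is therefore the sum of the eigenspaces with eigenvalue above
$w_K$ and a subspace $S$ of the $w_K$-eigenspace. Choose the basis of that
eigenspace to begin with a basis of $S$. If $w_K>w_{K+1}$, then $S$ is the whole
eigenspace and every choice works. With $U=[u_1,\dots,u_K]$ we obtain $X=UU^T$
and
\[
(2A-\lambda g'(X))U=WU-\rho XU=U\,{\rm diag}(w_1-\rho,\dots,w_K-\rho).\qedhere
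\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{halving}]
By \eqref{Lam}, \eqref{multiplier} and the triangle inequality through
$X_{k+1}$,
\[
3L\,r_{k+1}=\nF{\Lambda_{k+1}-\Lambda_k}\le L\nF{Y_{k+1}-Y_k}
\le L\,(r_{k+1}+d_k).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{descent}]
By \eqref{multiplier} and \eqref{taylor}, the terms
$h(Y_k)+\langle\Lambda_k,Z-Y_k\rangle$ in $\Lag(Z,Y_k,\Lambda_k)$ differ from
$h(Z)$ by at most $\frac L2\nF{Z-Y_k}^2$. Since $\frac\rho2=\frac{3L}2$, every
$Z\in\PK$ satisfies
\begin{equation}\label{sandwich}
F(Z)+L\nF{Z-Y_k}^2\;\le\;\Lag(Z,Y_k,\Lambda_k)\;\le\;F(Z)+2L\nF{Z-Y_k}^2 .
\end{equation}
By~\eqref{X}, the middle term is no larger at $Z=X_{k+1}$ than at $Z=X_k$. Apply
the left inequality at $X_{k+1}$ and the right inequality at $X_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Lemma~\ref{halving} gives $2Lr_{k+1}^2\le\frac L2d_k^2$. Adding this to
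Lemma~\ref{descent} yields
\[
\frac L2d_k^2\le\big(F(X_k)+2Lr_k^2\big)-\big(F(X_{k+1})+2Lr_{k+1}^2\big)
\qquad(k\ge1).
\]
The right side telescopes, and $F$ is bounded below on $\PK$, so
$\sum_kd_k^2<\infty$. Thus $d_k\to0$, and $r_k\to0$ by Lemma~\ref{halving}.
Since $X_k\in\PK$ and $\Lambda_k=\nabla h(Y_k)$ for $k\ge1$, the iterates are
bounded.

Now let $(X_k,Y_k,\Lambda_k)\to(X^*,Y^*,\Lambda^*)$ along a subsequence. Then
$Y^*=X^*\in\PK$ because $r_k\to0$, and $\Lambda^*=\lambda g'(X^*)$
by~\eqref{multiplier}. Along the same subsequence, $X_{k+1}\to X^*$ because
$d_k\to0$. Passing to the limit in~\eqref{W} shows that $X^*$ maximizes
$\langle W^*,\cdot\rangle$ over $\PK$, where
$W^*=2A+\rho X^*-\lambda g'(X^*)$. Proposition~\ref{fan} gives the remaining
claims.
\end{proof}

\end{document}
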